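\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\NetReg}{Net-Reg}
\DeclareMathOperator{\NetCCV}{Net-CCV}
\newcommand{\X}{\mathbb{X}}
\newcommand{\XT}{\mathcal{X}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE\bf Distributed Online Convex Optimization with Adversarial Constraints: Tight Dimension-Free Violation Bounds under a Moving Slater Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi et al.\ showed that network cumulative constraint violation in distributed online convex optimization drops when one point is strictly feasible for every agent in every round. This paper determines the cost of letting that point move. The constraints keep a common feasible point, but the strictly feasible point travels a path of length $P$ over $T$ rounds. Fix the number of agents, the connectivity period, and a small margin, and let $1\le P\le T$. For convex losses and a regret budget of order $T^c$, $c\in[1/2,1)$, the optimal dimension-free violation is $\Theta(T^{1-c}+\sqrt{P\log T})$. For strongly convex losses and a logarithmic budget, it is $\Theta(\log T+\sqrt{P\log(2T/P)})$. The lower bounds hold for all algorithms when the dimension exceeds $T$. The upper bounds are attained by a first-order algorithm that relays messages and knows the horizon and the network parameters, but neither $P$ nor the margin. The bounds also match in their dependence on the margin, the number of agents, and the connectivity period. Two examples show that the algorithm of Yi et al.\ can suffer violation linear in $P$, and that a separate strictly feasible point for each agent gives no reduction in the dimension-free rates.
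\end{abstract}

\section{INTRODUCTION}
In online convex optimization, a learner repeatedly picks a point $x_t$ from a convex set $\X\subseteq\mathbb{R}^p$ and is then charged $l_t(x_t)$, where the convex loss $l_t$ was unknown beforehand. Its regret is the amount by which its total loss over $T$ rounds exceeds that of the best fixed point. Gradient descent has regret $\mathcal{O}(\sqrt T)$ for convex losses \cite{zinkevich} and $\mathcal{O}(\log T)$ for strongly convex losses \cite{hazan}. Both bounds are dimension-free, that is, independent of $p$.

\subsection{Online Convex Optimization with Adversarial Constraints}
Long-term constraints were introduced in \cite{mahdavi}. In the adversarial version \cite{neely}, a convex constraint $g_t(x)\le0$ arrives with each loss, and the benchmark has to satisfy all of them. Following \cite{yuan}, the learner is also charged its cumulative constraint violation $\sum_t[g_t(x_t)]_+$, in which slack in one round cannot offset an excess in another.

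Without strict feasibility, Sinha and Vaze \cite{sinha} obtained violation $\mathcal{O}(\sqrt T\log T)$ at regret $\mathcal{O}(\sqrt T)$, together with an $\Omega(\sqrt T)$ lower bound in high dimension. For strongly convex losses they obtained $\mathcal{O}(\sqrt{T\log T})$ at logarithmic regret. An anytime method is given in \cite{yulee}. Smaller rates are available if constants may depend on $p$ \cite{bala,sarkar}. In particular, Sarkar and Sinha \cite{sarkar} obtained $\mathcal{O}(\sqrt T)$ and $\mathcal{O}(\log T)$ for the two loss classes in fixed dimension. The present paper concerns dimension-free bounds.

\subsection{Distributed Online Convex Optimization under Slater's Condition}
In the distributed problem \cite{yitac}, losses and constraints are private to the agents of a network, and each agent's decision is judged against all of them. Yi et al.\ \cite{yi} gave an algorithm with regret $\mathcal{O}(T^{\max\{c,1-c\}})$ and violation $\mathcal{O}(T^{1-c/2})$. They proved that the violation falls to $\mathcal{O}(T^{1-c})$ under Slater's condition, and from $\mathcal{O}(\sqrt{T\log T})$ to $\mathcal{O}(\log T)$ when the losses are strongly convex. A bandit extension appears in \cite{zhangbandit}.

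Slater's condition there asks for one point with a uniform margin for all agents and all rounds. This is much more than strict feasibility of each round's constraints. It can fail, for example, when the binding constraints pass from one group of agents to another. The theorems of \cite{yi} then give only the unreduced bounds, even if the strictly feasible point changes just once. This raises the question of {\it how much of the reduction survives when the Slater point moves}.

\subsection{Main Contributions}
We answer this question up to constant factors in terms of the path length $P$ of the Slater point. In the summary below, the network parameters and a small margin are fixed, $1\le P\le T$, $c\in[1/2,1)$, and regret budgets carry a sufficiently large constant. The lower bounds for general algorithms require $p>T$.
\begin{itemize}
\item For convex losses and regret $\mathcal{O}(T^c)$, Theorems~\ref{th:cu} and~\ref{th:cl} show that the optimal violation is $\Theta(T^{1-c}+\sqrt{P\log T})$. Thus the reduced bound of \cite{yi} remains achievable if and only if $P=\mathcal{O}(T^{2-2c}/\log T)$. At regret $\mathcal{O}(\sqrt T)$, the Slater point may jump $T/\log T$ times without changing the rate.
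\item For strongly convex losses and regret $\mathcal{O}(\log T)$, Theorems~\ref{th:su} and~\ref{th:sl} give the rate $\Theta(\log T+\sqrt{P\log(2T/P)})$. Logarithmic violation remains achievable if and only if $P=\mathcal{O}(\log T)$.
\item Proposition~\ref{pr:yi} shows that the algorithm of \cite{yi} does not attain these rates, even in the plane. Proposition~\ref{pr:private} shows that the reduction disappears if the Slater point varies across agents instead of across rounds.
\end{itemize}
We know of no earlier violation bound in terms of the motion of the Slater point. The case of large $P$ also closes the dimension-free logarithmic gap in \cite{sinha}, at $\sqrt{T\log T}$. TABLE~\ref{tab} collects the rates.

\begin{table}[t]
\caption{Dimension-free cumulative constraint violation.}\label{tab}
\centering\small
\begin{tabular}{c|c|c|c}
\hline
Reference&Slater point&Convex, regret $\mathcal{O}(T^c)$&Strongly convex, regret $\mathcal{O}(\log T)$\\\hline
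\cite{sinha} (centralized)&None&$\mathcal{O}(\sqrt T\log T)$&$\mathcal{O}(\sqrt{T\log T})$\\\hline
\cite{yi}&None&$\mathcal{O}(T^{1-c/2})$&$\mathcal{O}(\sqrt{T\log T})$\\
\cite{yi}&Fixed&$\mathcal{O}(T^{1-c})$&$\mathcal{O}(\log T)$\\\hline
This paper&Moving&$\Theta(T^{1-c}+\sqrt{P\log T})$&$\Theta(\log T+\sqrt{P\log(2T/P)})$\\
This paper&None, or one per agent&$\Theta(\sqrt{T\log T})$&$\Theta(\sqrt T)$\\\hline
\end{tabular}
\end{table}

\noindent{\bf Outline}: Section~\ref{s:prob} states the problem and Section~\ref{s:alg} describes the algorithm. Section~\ref{s:main} presents the upper and lower bounds, Section~\ref{s:ex} the two examples, and Section~\ref{s:con} the conclusion. All proofs are in the Appendix.

\noindent{\bf Notations}: We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $[\,\cdot\,]_+$ for the componentwise positive part, and $\mathcal{P}_\X$ for the projection onto $\X$. The symbol $\nabla$ denotes a subgradient, taken row by row for vector functions. Logarithms are to base 2. The relations $\lesssim$ and $\gtrsim$ hide absolute constants, except in Theorem~\ref{th:su} and its proof, where the constants may depend on $\mu$.

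\section{Problem Formulation}\label{s:prob}
There are $n$ agents. In round $t\in[T]$, agent $i$ picks $x_{i,t}\in\X$ and then privately observes a loss $l_{i,t}:\mathbb{R}^p\to\mathbb{R}$ and a constraint function $g_{i,t}:\mathbb{R}^p\to\mathbb{R}^{m_i}$. The sequence of these functions is called an instance. Let $l_t=\frac1n\sum_il_{i,t}$, let $g_t$ be the concatenation of the $g_{i,t}$, and let $\XT=\{x\in\X:g_t(x)\le\mathbf{0},\ \forall t\in[T]\}$. The performance measures are those of \cite{yi}:
\begin{align*}
\NetReg(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^Tl_t(x_{i,t})-\min_{u\in\XT}\sum_{t=1}^Tl_t(u),\\
\NetCCV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\end{align*}

\subsection{Communication Model}
At the start of round $t$, messages travel one hop along the edges of a directed graph $([n],\mathcal{E}_t)$. In the lower bounds, an algorithm may send arbitrary messages, use shared randomness, and observe its local functions in full. It may also know the graph sequence and every parameter below.

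\subsection{Assumptions}
\begin{assumption}\label{a:fun}
The set $\X$ is closed and convex, contains the origin, and lies in the unit ball. The functions $l_{i,t}$ and $g_{i,t}$ are convex, with $\|\nabla l_{i,t}\|\le1$ and $\|\nabla g_{i,t}\|\le1$ on $\X$. The set $\XT$ is nonempty.
\end{assumption}
Other bounds on the diameter and the subgradients reduce to these by translation and scaling.

\begin{assumption}\label{a:graph}
The union of the graphs of any $B$ consecutive rounds is strongly connected.
\end{assumption}

\begin{assumption}[Moving Slater point]\label{a:slater}
There are $\epsilon\in(0,1]$, $P\ge0$, and $s_1,\dots,s_T\in\X$ such that
\[
g_t(s_t)\le-\epsilon\mathbf{1}\quad\forall t\in[T],\qquad\sum_{t=1}^{T-1}\|s_{t+1}-s_t\|\le P.
\]
\end{assumption}
The case $P=0$ is the condition in \cite{yi}. When $P>0$, the point $s_t$ may violate the constraints of other rounds.

\begin{assumption}\label{a:sc}
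Each $l_{i,t}-\frac\mu2\|\cdot\|^2$ is convex on $\X$, where $\mu\in(0,1]$.
\end{assumption}

Given a regret budget $R$, we seek the smallest worst-case violation compatible with $\NetReg(T)\le R$. Throughout,
\[
K=\frac{T}{nB},\qquad\rho=\frac TR.
\]

\section{Algorithm Description}\label{s:alg}
The decision is a mixture of two points. The first, $y_k$, follows the losses and takes feasibility steps proportional to the violation, as in \cite{yuan,yi}. The second, $w_k$, looks for the current Slater point. It is produced by a {\it tracker}, namely the dynamic-regret algorithm Ader \cite{ader} in the form stated in Lemma~\ref{l:ader}. The tracker receives data only when a constraint has been violated.

The network delay is handled by blocking \cite{wan} and interleaving \cite{wo}. The rounds are cut into blocks of length $nB$, and the agents play the origin in any leftover rounds. One copy of Algorithm~\ref{alg} acts in the odd blocks and a separate copy acts in the even blocks. Step $k$ of a copy is its $k$-th block, so each copy makes at most $K$ steps.

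In step $k$ all agents play the same point $x_k$. At the end of the block, agent $i$ forms a {\it record} containing the sum of its subgradients $\nabla l_{i,t}(x_k)$. If it saw a violation, it picks a round $t$ of the block that maximizes $\|[g_{i,t}(x_k)]_+\|$ and also records the affine function
\begin{align}\label{e:h}
h(x)=\nu^\top\big(g_{i,t}(x_k)+\nabla g_{i,t}(x_k)(x-x_k)\big),\qquad\nu=\frac{[g_{i,t}(x_k)]_+}{\|[g_{i,t}(x_k)]_+\|}.
\end{align}
The records are relayed during the next block. From them every agent computes the average $d_k$ of $\nabla l_{i,t}(x_k)$ and the maximum $v_k$ of $\|[g_{i,t}(x_k)]_+\|$, both over all agents and all rounds of the block. Step $k$ is {\it violated} if $v_k>0$. In that case $h_k$ is the function \eqref{e:h} of the lowest-indexed agent attaining $v_k$, and $t_k$ is its round. Otherwise $h_k\equiv0$.

\begin{algorithm}[t]
\caption{Distributed Online Descent with Slater Point Tracking (one copy)}\label{alg}
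\begin{algorithmic}
\STATE\textbf{Input}: a schedule, which groups the steps into stages and sets $\alpha_k$ and $\theta_k$.
\STATE\textbf{Initialize}: $y_1=\mathbf{0}$.
\FOR{$k=1,2,\dots$, at every agent}
\STATE Restart the tracker if step $k$ opens a stage. Let $w_k$ be its current output.
\STATE Play $x_k=(1-\theta_k)y_k+\theta_kw_k$ throughout the block and form the record.
\STATE In each round of the next block, broadcast all known records of step $k$.
\STATE Compute $d_k$, $v_k$, $h_k$, and
\begin{align}\label{e:y}
q_k=[h_k(y_k)]_+,\qquad y_{k+1}=\mathcal{P}_\X\big(y_k-\alpha_kd_k-\tfrac12q_k\nabla h_k\big).
\end{align}
\STATE If $v_k>0$, give $h_k$ to the tracker as its next loss.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use two schedules. In both, the weight $\theta_k$ is constant within a stage.

\noindent{\bf Schedule C} (convex losses). Let $r=R/(20nB)$. In stage $j=0,1,\dots$, use $\alpha_k=1/(2^jr)$ and $\theta_k=2^jr/K$. The stage ends once the sum of $q_k^2$ over its steps reaches $72$.

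\noindent{\bf Schedule S} (strongly convex losses). Let $r=\lfloor R/(60nB)\rfloor$, $\alpha_k=1/(\mu(k+r))$, and $\tau_j=2^jr$. Epoch $j=0,1,\dots$ consists of the steps with $\tau_j<k+r\le2\tau_j$. The weight $\theta$ starts at $1$, and two rules are applied in order after each step.
\begin{enumerate}
\item If $\theta<1$ and the sum of $q_k^2$ over the current stage has reached $48\theta/\mu$, end the stage and double $\theta$.
\item If the epoch is over, end the stage (if it is still open) and divide $\theta$ by $4$.
\end{enumerate}

Neither schedule uses $\epsilon$ or $P$. In contrast to \cite{yi}, the agents need identifiers and knowledge of $n$ and $B$, Schedule C needs $T$, and a message holds $\mathcal{O}(np)$ numbers instead of $p$.

\section{Performance Analysis}\label{s:main}
\subsection{Preliminary Results}
Fix one copy of Algorithm~\ref{alg}, and let $f_k$ be the average of $l_t$ over its $k$-th block. The upper bounds rest on the following lemma, in which $C_0$ is the absolute constant of Lemma~\ref{l:ader}.

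\begin{lemma}\label{l:up}
Suppose Assumptions~\ref{a:fun}--\ref{a:graph} hold and $\theta_k\in(0,1]$ in the steps considered. Let $\mu$ be as in Assumption~\ref{a:sc} if that assumption is made, and $\mu=0$ otherwise. For $u\in\XT$ and $D_k=\|y_k-u\|^2$,
\begin{align}\label{e:step}
f_k(x_k)-f_k(u)\le\frac{D_k-D_{k+1}}{2\alpha_k}-\frac{\mu D_k}2+\alpha_k+6\theta_k-\frac{q_k^2}{4\alpha_k}.
\end{align}
Consider an initial segment of a stage with weight $\theta$. If it contains $M$ violated steps and $U=(1-\theta)^2\sum_kq_k^2$, with sums over the segment, then
\begin{align}\label{e:V}
\sum_kv_k\le(\sqrt U+C_0\theta)\sqrt M.
\end{align}
If Assumption~\ref{a:slater} also holds and $P'$ is the path length of the points $s_{t_k}$ over these violated steps, then
\begin{align}\label{e:M}
\epsilon\sqrt M\le\sqrt U/\theta+C_0\sqrt{1+P'}.
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{p:up}.\end{proof}

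The two feasibility assumptions play different roles. The moving Slater point limits the {\it number} of violated steps, linearly in $P'$, through \eqref{e:M}. The common feasible point limits their {\it total size} to the square root of that number, through \eqref{e:V}. This is the source of the $\sqrt P$ dependence. In addition, the last term of \eqref{e:step} turns feasibility steps into negative regret, which the schedules spend on a larger weight $\theta$.

The lower bounds rest on a construction with $J$ phases and $M$ attacks per phase.

\begin{lemma}\label{l:low}
Let $n\ge2$, $B\ge1$, $\epsilon\in(0,1/32]$, and let $\X$ be the unit ball in dimension $p>T$. There is a graph sequence satisfying Assumption~\ref{a:graph} with the following property. Let $J$ and $M$ be positive integers satisfying one of
\begin{itemize}
\item[(C)] $JM\le K$, \ $8\cdot32^J\le\rho$, \ and either $256\cdot32^J\epsilon\sqrt M\le\rho$ or $12\epsilon^2JM\le P$;
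\item[(S)] $512^{J-1}M\le K/2$, \ $16\cdot512^J\le\rho$, \ and either $32\epsilon\sqrt M\le1$ or $12\epsilon^2JM\le P$.
\end{itemize}
Call an instance admissible if it satisfies Assumptions~\ref{a:fun} and~\ref{a:slater} and, in case (S), Assumption~\ref{a:sc} with $\mu=1/2$. Every algorithm with $\mathbb{E}\NetReg(T)\le R$ on all admissible instances has, on one of them,
\[
\mathbb{E}\NetCCV(T)\gtrsim n^{3/2}B\,J\sqrt M.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{p:low}.\end{proof}

The construction borrows fresh coordinates from \cite{sinha}, geometrically growing phases from \cite{cones,sarkar}, and the use of distant agents from lower bounds on decentralized regret \cite{wan}. Two ingredients are added. One Slater point serves about $\epsilon^{-2}$ consecutive attacks, and the targets of successive phases are correlated so that many phases fit within the regret budget.

\subsection{Convex Scenario}
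Define
\[
\Phi_1=\min\Big\{K\log\rho,\ K\log\Big(1+\frac{\rho^2}{\epsilon^2K}\Big)+\frac{P\log\rho}{\epsilon^2}\Big\}.
\]

\begin{theorem}\label{th:cu}
Suppose Assumptions~\ref{a:fun}--\ref{a:graph} hold and $20\sqrt{nBT}\le R\le T/2$. Algorithm~\ref{alg} with Schedule C satisfies $\NetReg(T)\le R$ and $\NetCCV(T)\lesssim n^{3/2}B\sqrt{K\log\rho}$. If Assumption~\ref{a:slater} also holds, then
\[
\NetCCV(T)\lesssim n^{3/2}B\sqrt{\Phi_1}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:cu}.\end{proof}

\begin{theorem}\label{th:cl}
Let $n\ge2$, $B\ge1$, $\epsilon\in(0,1/32]$, $P\ge0$, and $2^{20}\le\rho\le K$. Let $\X$ be the unit ball in dimension $p>T$, and use the graph sequence of Lemma~\ref{l:low}. Every algorithm with $\mathbb{E}\NetReg(T)\le R$ on all instances satisfying Assumptions~\ref{a:fun} and~\ref{a:slater} has, on one of them,
\[
\mathbb{E}\NetCCV(T)\gtrsim n^{3/2}B\sqrt{\Phi_1}.
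\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:cl}.\end{proof}

Wherever both theorems apply, they match up to an absolute constant. If in addition $\rho\le\epsilon\sqrt K$ and $P\le\epsilon^2K$, the optimal violation is of order
\[
\frac{n^{3/2}B}{\epsilon}\Big(\frac TR+\sqrt{P\log\frac TR}\Big).
\]
So the cost of the motion adds to the cost of a fixed Slater point and does not multiply it. For fixed $n$, $B$, $\epsilon$ and $P\le T$, the quantity $\Phi_1$ is of order $\rho^2+P\log\rho$, which gives the entry in TABLE~\ref{tab}.

\subsection{Strongly Convex Scenario}
Define
\[
\xi=\frac{\epsilon^2K}{1+P},\qquad\Lambda=\log\min\{\rho,2+\xi\},\qquad\Phi_2=\min\Big\{K,\ \frac{\Lambda(\Lambda+P)}{\epsilon^2}\Big\}.
\]

\begin{theorem}\label{th:su}
Suppose Assumptions~\ref{a:fun}, \ref{a:graph}, and~\ref{a:sc} hold and $60nB\log(1+K)/\mu\le R\le T/2$. Algorithm~\ref{alg} with Schedule S satisfies $\NetReg(T)\le R$ and $\NetCCV(T)\lesssim n^{3/2}B\sqrt K$. If Assumption~\ref{a:slater} also holds, then
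\[
\NetCCV(T)\lesssim n^{3/2}B\sqrt{\Phi_2}.
\]
The hidden constants depend only on $\mu$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:su}.\end{proof}

\begin{theorem}\label{th:sl}
Take the parameters, set, and graph sequence of Theorem~\ref{th:cl}, and let $\mu\le1/2$. Every algorithm with $\mathbb{E}\NetReg(T)\le R$ on all instances satisfying Assumptions~\ref{a:fun}, \ref{a:slater}, and~\ref{a:sc} has, on one of them,
\[
\mathbb{E}\NetCCV(T)\gtrsim n^{3/2}B\sqrt{\Phi_2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:sl}.\end{proof}

Fix $n$, $B$, $\epsilon$, $\mu$, and $c<1$, and let $1\le P\le T$ and $R\le T^c$. Then $\Lambda$ is of order $\log(2T/P)$, and $\sqrt{\Phi_2}$ is of order $\log T+\sqrt{P\log(2T/P)}$. Hence raising the regret budget from logarithmic to $T^c$ does not improve the rate.

All four theorems remain true if $P$ counts the changes of $s_t$ instead of measuring its path. Each change has length at most $2$, and the instances of Lemma~\ref{l:low} have at most $P$ changes.

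\section{EXAMPLES}\label{s:ex}
The first example shows that the algorithm of \cite{yi} cannot reach the above rates through a better analysis.

\begin{proposition}\label{pr:yi}
Run Algorithm~1 of \cite{yi} on the unit disc and the complete graph with uniform weights, with $\psi=\frac12\|\cdot\|^2$, no regularizer, and $\gamma_0\in(0,1/4]$. For $T\ge3$ and $P\ge0$, there is an instance satisfying Assumptions~\ref{a:fun}--\ref{a:sc} with $\epsilon=1$ and $\mu=1/4$ on which
\[
\NetCCV(T)\gtrsim\begin{cases}\min\{P,T^{1-c/2}\}&\text{if }\alpha_t=t^{-c},\ c\in(0,1),\\ \min\{P,\sqrt T\}&\text{if }\alpha_t=1/(\mu t).\end{cases}
\]
\end{proposition}
\begin{proof}See Appendix~\ref{p:ex}.\end{proof}

For instance, when $c=1/2$ and $P=T^{3/4}$, that algorithm incurs violation $\Omega(T^{3/4})$, whereas Theorem~\ref{th:cu} gives $\mathcal{O}(\sqrt T)$ at the same order of regret.

The second example concerns a condition that involves each agent's constraints separately.

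\begin{proposition}\label{pr:private}
In Theorems~\ref{th:cl} and~\ref{th:sl}, replace Assumption~\ref{a:slater} by the condition that each agent $i$ has a point $s^i\in\X$ with $g_{i,t}(s^i)\le-\frac12\mathbf{1}$ for all $t$. Then the lower bounds hold with $\Phi_1$ replaced by $K\log\rho$ and $\Phi_2$ replaced by $K$.
\end{proposition}
\begin{proof}See Appendix~\ref{p:ex}.\end{proof}

Theorems~\ref{th:cu} and~\ref{th:su} achieve these rates with no strict feasibility at all.

\section{CONCLUSION}\label{s:con}
We found the optimal dimension-free network cumulative constraint violation when the Slater point moves and a common feasible point exists. The path length enters through its square root. The reduced bounds of \cite{yi} tolerate polynomially many changes of the Slater point for convex losses, and only logarithmically many for strongly convex losses. The lower bounds use high dimension and do not determine the rates for small $p$. We also leave open whether agents that exchange only their decisions can attain the same rates.

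\appendix
\subsection{Useful Lemmas}
\begin{lemma}\label{l:ader}
There are an absolute constant $C_0$ and a deterministic online algorithm on $\X$ with the following property. For every $M$, all affine losses $h_1,\dots,h_M$ with gradients of norm at most $1$, and all $u_1,\dots,u_M\in\X$, its outputs satisfy
\[
\sum_{k=1}^M\big(h_k(w_k)-h_k(u_k)\big)\le C_0\Big(M\Big(1+\sum_{k<M}\|u_{k+1}-u_k\|\Big)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For known $M$ this is \cite[Theorem~4]{ader}, with diameter $2$ and gradient bound $1$. For unknown $M$, restart that algorithm with horizons $1,2,4,\dots$. In the analysis, pad the last run with zero losses and a constant comparator. The square roots of the horizons used sum to $\mathcal{O}(\sqrt M)$.
\end{proof}

\begin{lemma}\label{l:net}
Suppose Assumptions~\ref{a:fun}--\ref{a:graph} hold and $\theta_k\in(0,1]$.
\begin{itemize}
\item[(i)] Every record reaches every agent within one block.
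\item[(ii)] In a violated step, $\|\nabla h_k\|\le1$, $h_k(x_k)=v_k$, $h_k\le0$ on $\XT$, and $v_k,q_k\le2$. Under Assumption~\ref{a:slater}, $h_k(s_{t_k})\le-\epsilon$.
\item[(iii)] If both copies satisfy $\sum_k(f_k(x_k)-f_k(u))\le A$ for all $u\in\XT$ and $\sum_kv_k\le A'$, then $\NetReg(T)\le2nB(1+A)$ and $\NetCCV(T)\le2n^{3/2}B(1+A')$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Until all agents hold a given record, any $B$ consecutive rounds contain an edge leaving the set of its holders. So $(n-1)B$ rounds suffice.

(ii) In \eqref{e:h}, $\nu$ is a nonnegative unit vector, so $\|\nabla h_k\|\le1$ and $\nu^\top\mathbf{1}\ge1$. Convexity gives $h_k\le\nu^\top g_{i,t_k}$, which yields the inequalities on $\XT$ and at $s_{t_k}$. Since $\X$ has diameter at most $2$, we get $h_k\le2$ on $\X$.

(iii) A block has $nB$ rounds, and $\|[g_t(x_k)]_+\|\le\sqrt n\,v_k$ in each of them. There are fewer than $nB$ leftover rounds. Each adds at most $2$ to the regret and $2\sqrt n$ to the violation.
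\end{proof}

\subsection{Proof of Lemma~\ref{l:up}}\label{p:up}
\noindent{\bf(i)} We have $\|x_k-y_k\|\le2\theta_k$, and hence $\|x_k-u\|^2\ge D_k-8\theta_k$. Since $\|d_k\|\le1$ and $\mu\le1$,
\[
f_k(x_k)-f_k(u)\le\ip{d_k}{x_k-u}-\frac\mu2\|x_k-u\|^2\le\ip{d_k}{y_k-u}-\frac{\mu D_k}2+6\theta_k.
\]
Moreover, $q_k\ip{\nabla h_k}{y_k-u}=q_k(h_k(y_k)-h_k(u))\ge q_k^2$. So \eqref{e:y} and nonexpansiveness of the projection give
\[
D_{k+1}\le D_k-2\alpha_k\ip{d_k}{y_k-u}-q_k^2+2\alpha_k^2+q_k^2/2.
\]
The two displays imply \eqref{e:step}.

\noindent{\bf(ii)} Since $h_k$ is affine, a violated step has $v_k\le(1-\theta)q_k+\theta h_k(w_k)$. Summing over the violated steps and using the Cauchy--Schwarz inequality,
\begin{align}\label{e:key}
0\le\sum_kv_k\le\sqrt{UM}+\theta\sum_kh_k(w_k).
\end{align}
These are exactly the steps given to the tracker since its restart. Lemma~\ref{l:ader} with a constant comparator in $\XT$ bounds the last sum by $C_0\sqrt M$, which proves \eqref{e:V}. With the comparators $s_{t_k}$, it bounds that sum by $C_0\sqrt{M(1+P')}-\epsilon M$. Substituting in \eqref{e:key} and dividing by $\theta\sqrt M$ proves \eqref{e:M}, the case $M=0$ being trivial.

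\subsection{Proof of Lemma~\ref{l:low}}\label{p:low}
\noindent{\bf(i) The network.} Use the undirected path on $[n]$, with its edges present only in rounds $t\equiv1\pmod B$. Let $a=\lfloor(n+2)/4\rfloor\in[n/5,n/2]$ and $H=aB$, so that $T/H\ge2K$. In this proof, the rounds are cut into blocks of length $H$.

The first $a$ agents and the last $a$ agents are the two {\it ends}. The first $\lceil n/2\rceil$ agents and the last $\lceil n/2\rceil$ agents are the two {\it halves}. A half is at distance $\lfloor n/2\rfloor+1-a\ge a$ from the opposite end. Only $a-1$ exchanges take place in a block after its first observation. Hence the functions given to one end during a block do not affect the decisions of the opposite half in that block.

For a fixed instance let $\bar x_{i,t}=\mathbb{E}x_{i,t}$. By Jensen's inequality, the regret and violation of these means are at most the expected regret and violation. Each mean is a deterministic function of the data that can have reached agent $i$ before it decides. We may therefore build one fixed instance block by block, using the means.

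\noindent{\bf(ii) The instance.} Let $\delta=1/(32\sqrt M)$. Phase $j\in[J]$ has $N_j$ blocks, during which all agents receive the same loss $L_j$:
\begin{align*}
\text{(C):}\quad&\eta=\max\{\delta,32^J/\rho\},&&N_j=\lfloor T/(HJ)\rfloor,&&L_j(x)=16^{j-J}\big[\tfrac12-\ip{b_j}x\big]_+,\\
\text{(S):}\quad&\eta=1/8,&&N_j=512^{j-1}\lfloor512^{1-J}T/(2H)\rfloor,&&L_j(x)=\tfrac14\|x-b_j/2\|^2.
\end{align*}
Here $b_1,\dots,b_J$ are unit vectors in the first $J$ coordinates with $\ip{b_j}{b_{j'}}=(1-4\eta)^{|j-j'|}$. They are obtained by letting $b_{j+1}$ be $(1-4\eta)b_j$ plus a multiple of a new coordinate vector. In both cases $\delta\le\eta\le1/8$, $N_j\ge2M$, and $H\sum_jN_j\le T$. Put
\[
\lambda=\delta/\eta\le1,\qquad z_j(x)=\lambda\big(\ip{b_j}x-\tfrac12+2\eta\big).
\]
All constraints are scalar, and the default one is $g\equiv-1$. An {\it attack} in phase $j$ gives every agent of one end, throughout one block, the constraint function
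\begin{align}\label{e:attack}
g(x)=\tfrac12\big(z_j(x)-\ip ex\big),
\end{align}
where $e$ is plus or minus a coordinate vector not used before. At most $J+JM\le2K\le T$ coordinates will be used.

Consider a block of phase $j$ that begins when the phase has had fewer than $M$ attacks. Compute the means that would result from default constraints in this block. If the average of $\ip{b_j}{\bar x_{i,t}}$ over all agents and rounds of the block is below $\frac12-\eta$, use the default constraints and call the block {\it cautious}.

Otherwise the average of $z_j(\bar x_{i,t})$ is at least $\delta$. Then one half $I$ satisfies $\frac1n\sum_{i\in I}\sum_t[z_j(\bar x_{i,t})]_+\ge H\delta/2$. Attack at the opposite end, which leaves the means in $I$ unchanged. Since $[z-y]_++[z+y]_+\ge2[z]_+$, the sign of $e$ can be chosen so that the block contributes at least
\begin{align}\label{e:gain}
\frac1n\sum_{i\in I}\sum_t\frac{\sqrt a}2\big[z_j(\bar x_{i,t})-\ip e{\bar x_{i,t}}\big]_+\ge\frac{\sqrt a\,H\delta}4
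\end{align}
to the violation. After $M$ attacks, the rest of the phase uses default constraints.

If phase $j$ ends with fewer than $M$ attacks, we say that it {\it fails} and start no further phase. In that case let
\[
u=b_j/2+2\delta\sum e,
\]
where the sum is over the attacks of phase $j$. If no phase fails, let $u=\mathbf{0}$. All remaining rounds have the loss $\frac14\|x-u\|^2$ and default constraints. Note that $\|u\|^2\le\frac14+4M\delta^2=\frac14+2^{-8}$.

\noindent{\bf(iii) Admissibility.} All subgradients have norm at most $1$, the origin is feasible, and in case (S) all losses are $\frac12$-strongly convex. It remains to check Assumption~\ref{a:slater}.

Under the first alternative in (C) or (S), we have $\lambda\ge8\epsilon$. Every function \eqref{e:attack} is then at most $-\lambda/8\le-\epsilon$ at the origin, so we take $s_t=\mathbf{0}$.

Under the second alternative, split the attacks chronologically into groups of $Q=\lfloor1/(4\epsilon^2)\rfloor\ge1/(8\epsilon^2)$, the last possibly smaller. Assign to each group the point $s=2\epsilon\sum e$, summed over its attacks. Then $\|s\|\le1$ and $z_j(s)\le0$ for all $j$, so $g(s)\le-\epsilon$ for every attack in the group. Let $s_t$ start at the first group's point (the origin if there is no attack) and switch whenever a new group begins. There are at most $JM/Q$ switches, each of length at most $\sqrt2$. Both their number and their total length are at most $12\epsilon^2JM\le P$.

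The same argument shows that each hypothetical continuation in (ii) extends to an admissible instance, so the means used there are well defined.

\noindent{\bf(iv) No phase fails.} Suppose phase $j$ fails. For its attacks, $z_j(u)=2\delta=\ip eu$. For an attack in a phase $j'<j$, we have $\ip eu=0$ and $\ip{b_{j'}}u\le\frac12-2\eta$, so $z_{j'}(u)\le0$. Hence $u\in\XT$. More than $N_j/2$ blocks of phase $j$ are cautious. All losses are nonnegative, and $u$ has zero loss after phase $j$.

In case (C), a cautious block of phase $j$ has average loss above $16^{j-J}\eta$. The loss of $u$ is zero in phase $j$. In phase $j-m$ it is at most $2\eta m\,16^{j-m-J}$ per round, since $1-(1-4\eta)^m\le4\eta m$. Using $\sum_{m\ge1}2m16^{-m}=32/225<1/4$ and $HN_j\ge T/(2J)$, the regret of the means exceeds
\[
\tfrac14HN_j16^{j-J}\eta\ge\frac{2T\eta}{J\,16^J}\ge\frac{T\eta}{32^J}\ge R.
\]

In case (S), a cautious block has average loss above $\eta^2/4=2^{-8}$, by Jensen's inequality. The loss of $u$ per round is at most $M\delta^2=2^{-10}$ in phase $j$. In earlier phases it is at most $\frac14(\frac12+2^{-8})<\frac17$, and these phases have at most $N_j/511$ blocks in total. Using $HN_j\ge512^{1-J}T/4$, the regret exceeds
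\[
HN_j\Big(2^{-9}-2^{-10}-\frac1{7\cdot511}\Big)\ge2^{-11}HN_j\ge\frac T{16\cdot512^J}\ge R.
\]

Both cases contradict the regret guarantee. So there are $JM$ attacks, and by \eqref{e:gain} the violation is at least $a^{3/2}BJ\sqrt M/128$.

\subsection{Proof of Theorem~\ref{th:cu}}\label{p:cu}
\noindent{\bf(i)} The hypotheses give $1\le\sqrt K\le r=K/(20\rho)\le K$. Suppose the weight $2^jr/K$ of stage $j$ is at most $1$, as it is for $j=0$. Sum \eqref{e:step} with $\mu=0$ over the stage. Since $D_k\le4$ and $K\alpha_k\le r$, the regret of the stage against any $u\in\XT$ is at most
\[
2^jr\Big(9-\frac14\sum_kq_k^2\Big).
\]
For a completed stage this is at most $-9\cdot2^jr$. That regret is also at least $-2K$, so $2^{j+1}r\le K$. By induction all weights are at most $1$, and there are at most $1+\log(20\rho)\lesssim\log\rho$ stages.

If stage $J$ is the last one, the copy has regret at most $9\cdot2^Jr-9\sum_{j<J}2^jr=9r$. Lemma~\ref{l:net} gives $\NetReg(T)\le2nB(1+9r)\le R$.

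\noindent{\bf(ii)} Let $M_j$, $V_j$, and $P_j$ be the values of $M$, $\sum_kv_k$, and $P'$ for stage $j$. Since $q_k\le2$, every stage has $U\le76$. So \eqref{e:V} gives $V_j\lesssim\sqrt{M_j}$. As $\sum_jM_j\le K$, the Cauchy--Schwarz inequality yields $\sum_jV_j\lesssim\sqrt{K\log\rho}$.

\noindent{\bf(iii)} Under Assumption~\ref{a:slater}, \eqref{e:M} gives $\epsilon\sqrt{M_j}\lesssim2^{-j}\rho+\sqrt{P_j}$. The rounds $t_k$ increase, so $\sum_jP_j\le P$. Let $\kappa=\rho/(\epsilon\sqrt K)$. Use the argument of (ii) for the first $J_0$ stages and the new bound for the others:
\[
\sum_jV_j\lesssim\sqrt{J_0K}+2^{-J_0}\kappa\sqrt K+\sqrt{P\log\rho}/\epsilon.
\]
Take $J_0=0$ if $\kappa\le1$ and $J_0=\lceil\log\kappa\rceil$ otherwise. The first two terms are then $\lesssim\sqrt{K\log(1+\kappa^2)}$. Together with (ii), this gives $\sum_jV_j\lesssim\sqrt{\Phi_1}$. Since $K\log\rho\ge\Phi_1\ge1$, Lemma~\ref{l:net} proves both violation bounds.

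\subsection{Proof of Theorem~\ref{th:cl}}\label{p:cl}
With $\kappa=\rho/(\epsilon\sqrt K)$, we have $\Phi_1\le A_1+A_2$, where
\[
A_1=K\log\min\{\rho,1+\kappa^2\},\qquad A_2=\min\{K,P/\epsilon^2\}\log\rho.
\]
By Lemma~\ref{l:low}, it suffices to find one pair satisfying (C) with $J^2M\gtrsim A_1$ and one with $J^2M\gtrsim A_2$.

\noindent{\bf(i)} If $\kappa\le2^{20}$, take $J=1$ and $M=\lfloor\min\{K,(2^{-13}\rho/\epsilon)^2\}\rfloor\ge1$. Then (C) holds with its first alternative, and $M\gtrsim\kappa^2K\gtrsim A_1$.

If $\kappa>2^{20}$, take $J=\lfloor\frac1{20}\log\min\{\rho,\kappa\}\rfloor\ge1$ and $M=\lfloor K/J\rfloor\ge1$. Then $32^J\le\min\{\rho,\kappa\}^{1/4}$. Hence $8\cdot32^J\le\rho$ and $256\cdot32^J\epsilon\sqrt M\le\kappa\epsilon\sqrt K=\rho$. So (C) holds, and $J^2M\ge JK/2\gtrsim A_1$.

\noindent{\bf(ii)} Take $J=\lfloor\frac1{20}\log\rho\rfloor\ge1$, so that $32^J\le\rho^{1/4}$. Let $N=\min\{K,P/(12\epsilon^2)\}$. If $N\ge J$, then $M=\lfloor N/J\rfloor$ satisfies (C) with its second alternative. If $N<J$, then $M=1$ satisfies (C) with its first alternative. In both cases $J^2M\ge JN/2\gtrsim A_2$.

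\subsection{Proof of Theorem~\ref{th:su}}\label{p:su}
The hypotheses give $2\le\rho\le K$ and $\max\{1,K/(120\rho)\}\le r\le K$. Hence every epoch that occurs has $\tau_j<2K$, and the number $E$ of such epochs is $\lesssim\log\rho$. The weight is always a power of two, starts at $1$, and never exceeds $1$. So there are at most $2E$ doublings and at most $3E$ stages.

\noindent{\bf(i)} Let $\theta_j^-$ be the first weight of epoch $j$, and let $\theta_j^+$ be its final weight before the division by $4$. Put
\[
Y=\sum_j\tau_j(\theta_j^+-\theta_j^-),\qquad Z=\sum_j\tau_j\theta_j^+.
\]
Since $\tau_0\theta_0^-=r$ and $\tau_j\theta_j^-=\frac12\tau_{j-1}\theta_{j-1}^+$, we have $Z\le Y+r+Z/2$. Therefore $\sum_k\theta_k\le Z\le2r+2Y$.

In epoch $j$ we have $1/\alpha_k\ge\mu\tau_j$. A stage of that epoch which ends by doubling $\theta$ thus has $\sum_kq_k^2/(4\alpha_k)\ge12\tau_j\theta$. Summed over all such stages, this is at least $12Y$.

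Now sum \eqref{e:step} over all steps. The terms involving $D_k$ telescope to at most $\mu rD_1/2\le2r$, and $\sum_k\alpha_k\le\log(1+K)/\mu$. So the copy has regret at most
\[
2r+\frac{\log(1+K)}\mu+6(2r+2Y)-12Y=14r+\frac{\log(1+K)}\mu.
\]
Lemma~\ref{l:net} gives $\NetReg(T)\le30nBr+R/30\le R$.

\noindent{\bf(ii)} Take a stage of weight $\theta$ in epoch $j$, and let $V$ be its sum of $v_k$. Its last step contributes at most $2$. The preceding segment has $M\le\tau_j$ and $U\le48\theta/\mu$, where $U=0$ if $\theta=1$. By \eqref{e:V},
\begin{align}\label{e:s1}
V\lesssim1+\sqrt{\theta M}\le1+\sqrt{\theta\tau_j}.
\end{align}
The weights within an epoch are distinct powers of two, and the $\tau_j$ grow geometrically. So the total over all stages is $\lesssim\log\rho+\sqrt K\lesssim\sqrt K$.

\noindent{\bf(iii)} Under Assumption~\ref{a:slater}, \eqref{e:M} gives $\epsilon\sqrt{\theta M}\lesssim1+\sqrt{\theta P'}$. Combining this with \eqref{e:s1},
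\begin{align}\label{e:s2}
V\lesssim1+\min\{\sqrt{\theta\tau_j},1/\epsilon\}+\sqrt{\theta P'}/\epsilon.
\end{align}
Let $\tau^*=(1+P)/\epsilon^2=K/\xi\ge1$. Call epoch $j$ {\it late} if $\tau_j>\tau^*$. The number of late epochs is $\lesssim\min\{\log\rho,\log(2+\xi)\}=\Lambda$. We use \eqref{e:s2} in late epochs and \eqref{e:s1} in the others.

The constant terms of all stages sum to $\lesssim\log\rho\le\Lambda+\log\tau^*$. The other terms of the epochs that are not late sum to $\lesssim\sqrt{\tau^*}$. The weights of an epoch sum to at most $2$, and the lengths $P'$ sum to at most $P$. So the last terms of \eqref{e:s2} sum to $\lesssim\sqrt{\Lambda P}/\epsilon$, by the Cauchy--Schwarz inequality.

It remains to sum the middle terms of \eqref{e:s2}. Stages with $\theta\tau_j\le\epsilon^{-2}$ contribute a geometric sum $\lesssim1/\epsilon$ per late epoch. Call the other stages of late epochs {\it heavy}. Each contributes $1/\epsilon$ and satisfies $\epsilon^{-4}<\theta\tau_j^2<4K^2$. The quantity $\theta\tau_j^2$ doubles under rule 1 of the schedule and is preserved under rule 2. Hence $\lesssim\log(2+\epsilon^2K)$ heavy stages are not first in their epoch, while $\lesssim\Lambda$ are first. There are also only $\lesssim\log\rho$ stages in total. Since $2+\epsilon^2K\le(1+P)(2+\xi)$, the number of heavy stages is
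\[
\lesssim\Lambda+\log\min\{\rho,2+\epsilon^2K\}\le2\Lambda+\log(1+P)\lesssim\Lambda+\sqrt P.
\]
As $\Lambda\ge1$, all contributions together are $\lesssim(\Lambda+\sqrt{\Lambda P})/\epsilon$. With (ii), this gives $\sum_kv_k\lesssim\sqrt{\Phi_2}$. Since $K\ge\Phi_2\ge1$, Lemma~\ref{l:net} proves both violation bounds.

\subsection{Proof of Theorem~\ref{th:sl}}\label{p:sl}
Take
\[
J=\max\{1,\lfloor\Lambda/20\rfloor\},\quad M_0=\Big\lfloor\max\Big\{\frac1{(32\epsilon)^2},\frac P{12\epsilon^2J}\Big\}\Big\rfloor,\quad M=\min\{M_0,\lfloor K/2\rfloor\}.
\]
Then $M\ge1$, and one of the two alternatives in (S) holds. Moreover, $J^2M_0\gtrsim\Lambda(\Lambda+P)/\epsilon^2$ and $M_0\le K/(12\xi)$.

If $J=1$, the other conditions in (S) follow from $M\le K/2$ and $\rho\ge2^{20}$. If $J\ge2$, then $\Lambda\ge40$ and $512^J\le2^{\Lambda/2}$. Hence $16\cdot512^J\le2^\Lambda\le\rho$ and $\xi\ge2^\Lambda-2\ge512^J$. It follows that $512^{J-1}M_0\le K/2$ and $M=M_0$.

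In both cases (S) holds and $J^2M\gtrsim\Phi_2$. Lemma~\ref{l:low} completes the proof.

\subsection{Proofs of Propositions~\ref{pr:yi} and~\ref{pr:private}}\label{p:ex}
\noindent{\bf(i) Proposition~\ref{pr:yi}.} Give all agents the same loss $l_t$ and the same scalar constraint function $\hat g_t$. They then share one iterate, and the algorithm of \cite{yi} reads
\[
x_{t+1}=\mathcal{P}_\X\big(x_t-\alpha_t\nabla l_t(x_t)-\gamma_0[\hat g_t(x_t)]_+\nabla\hat g_t(x_t)\big).
\]
Let $b_t=x_t/\|x_t\|$, or any unit vector if $x_t=\mathbf{0}$. Let $b_t^\perp$ be its counterclockwise rotation by a right angle. Use the loss $l_t(x)=\|x-3b_t\|^2/8$, which is $\frac14$-strongly convex and has gradients of norm at most $1$ on the disc.

In rounds $1$ and $2$ take $\hat g_t\equiv-1$. Since $\alpha_1\ge1$ and $\alpha_2\ge1/2$, we get $\|x_2\|\ge3/4$ and $\|x_3\|=1$. For $t\ge3$ take
\[
\hat g_t(x)=\ip{e_t}x,\qquad e_t=\beta b_t-\sqrt{1-\beta^2}\,b_t^\perp,\qquad\beta=\min\{1,P/T,\sqrt{\alpha_T}\}.
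\]
If $\|x_t\|=1$, then $\hat g_t(x_t)=\beta$, and the point to be projected is
\[
(1+\alpha_t/2-\gamma_0\beta^2)\,b_t+\gamma_0\beta\sqrt{1-\beta^2}\,b_t^\perp.
\]
The first coefficient is at least $1$. So $\|x_{t+1}\|=1$, and both $b_t$ and $e_t$ turn by an angle of at most $\gamma_0\beta$.

The origin is feasible. The points $s_t=-e_t$, with $s_1=s_2=s_3$, have margin $1$ and path length at most $T\beta\le P$. Finally, $\NetCCV(T)=\sqrt n\,(T-2)\beta$, which gives both bounds.

\noindent{\bf(ii) Proposition~\ref{pr:private}.} Use the pairs $(J,M)$ that Appendices~\ref{p:cl} and~\ref{p:sl} provide for $\epsilon=1/32$ and $P=K$. For these values $\Phi_1=K\log\rho$ and $\Phi_2=K$. Since $p>T$, we can reserve one more coordinate vector $e_0$.

Change the construction in Appendix~\ref{p:low} as follows. The default constraint function becomes $\frac12\ip{e_0}x$ at the left end and $-\frac12\ip{e_0}x$ at the right end. An attack now adds \eqref{e:attack} to the default function of the attacked end. Subgradients still have norm at most $1$. The point $-e_0$ has margin $\frac12$ for the left end, and $e_0$ has margin $\frac12$ for all other agents.

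The origin and $u$ are orthogonal to $e_0$, so they remain feasible and part (iv) of that proof is unchanged. During an attack, the constraint values $\phi$ and $\phi'$ of the two ends at any point add up to the value of \eqref{e:attack}. Since
\[
\sqrt{a[\phi]_+^2+a[\phi']_+^2}\ge\sqrt{a/2}\,[\phi+\phi']_+,
\]
the bound \eqref{e:gain} loses only a factor $\sqrt2$.

\end{document}
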